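# Between the Perceptron algorithm and Winnow: how often must an additive algorithm change its kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Winnow learns monotone disjunctions of at most $k$ out of $N$ variables with $O(k\log(N/k))$ mistakes, while additive algorithms such as the Perceptron algorithm need $\Omega(N)$. Yet Winnow is itself an additive algorithm whose kernel changes after every mistake. We determine how many such changes are necessary. An algorithm may restart at any time with an arbitrary kernel and an arbitrary weight vector. Between restarts it may only add linear combinations of the instances seen since the last restart.

Let $N\ge4k$ and $b=k\log(N/k)$. For $Cb\le M\le N/C$, with $C$ an absolute constant, the number of kernels a deterministic algorithm needs for mistake bound $M$ is $\Theta(b/\log(M/b))$. The Perceptron algorithm with diagonal rescalings attains this. For fixed $k$ and $r$, the optimal mistake bound with $r$ kernels is $\Theta(N^{1/\lceil r/k\rceil})$. Here the lower bound also holds for randomized algorithms that reuse old instances, and on independent examples from a suitable distribution. Finally, for every $r$ there are non-explicit classes on which the $(r+1)$th kernel lowers the deterministic mistake bound from exponential in the instance length to $4r$.

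*Keywords:* Perceptron algorithm; Winnow; Kernels; Feature learning; Relevant variables; Mistake bounds

## 1. Introduction

This paper concerns on-line prediction with linear classifiers when most of the input variables are irrelevant. The test problem is to learn a monotone disjunction of at most $k$ out of $N$ Boolean variables, and the cost is the number of mistakes. For $k\le N/2$, Littlestone's algorithm Winnow makes $O(k\log(N/k))$ mistakes, which is optimal [12]. Kivinen, Warmuth and Auer [11] explained why the Perceptron algorithm cannot do the same. They called an algorithm *additive* if its weight vector is a start vector plus a linear combination of past instances, and proved that every such algorithm makes $\Omega(N)$ mistakes in the worst case.

The two kinds of update are closer than this suggests. On a Boolean instance $\boldsymbol x$, Winnow multiplies each weight $w_i$ by $\beta^{x_i}$ for some $\beta>0$, and

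$$w_i\beta^{x_i}=w_i+(\beta-1)\,w_ix_i .$$

This is a Perceptron step for the kernel $K(\boldsymbol x,\boldsymbol x')=\sum_iw_ix_ix_i'$. What sets Winnow apart is that it keeps revising its kernel. The same pattern occurs when one learns a representation, freezes it, trains an output layer by gradient steps, and repeats. We ask how many revisions it takes to get from a linear mistake bound to a logarithmic one.

To make the answer independent of any particular way of learning features, we put no restriction on the revisions. The algorithm divides the trials into *phases*. At the beginning of a phase it chooses any feature map and any start vector, using everything it has seen. During the phase it is additive in the instances of that phase, with arbitrary coefficients and thresholds. One phase gives the additive algorithms of [11] with an arbitrary kernel. One phase per mistake gives all algorithms that update only after mistakes.

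Our main result determines the trade-off between these extremes. Let $N\ge4k$ and $b=k\log(N/k)$, so that describing the target takes about $b$ bits. There is an absolute constant $C$ such that, for $Cb\le M\le N/C$, the number of kernels that a deterministic algorithm needs for mistake bound $M$ is

$$\Theta\!\left(\frac{b}{\log (M/b)}\right). \tag{1}$$

An unrestricted learner gains one bit from each mistake. Formula (1) says that $m$ mistakes made with one kernel are worth only about $\log m$ bits, however the kernel was chosen. In the stated range, an algorithm that matches Winnow's bound up to a constant factor must therefore change its kernel $\Omega(b)$ times, as often as Winnow does. Even $N/C$ mistakes require $\Omega(k)$ kernels. The matching algorithm uses only diagonal kernels and takes $O(N)$ arithmetic operations per trial.

In two cases we also obtain the optimal mistake bound to within a constant factor. For fixed $k$ and $r$, the optimal bound with $r$ kernels is $\Theta(N^{1/\lceil r/k\rceil})$. Thus the first $k$ kernels leave the bound linear, the next one reduces it to $\sqrt N$, and the exponent then drops after every $k$ further kernels. This lower bound survives if the algorithm is randomized, if it may reuse the instances of earlier phases, and if the examples are drawn independently from a suitable distribution. For $k=1$, the optimal deterministic bound is $\Theta(rN^{1/r})$ uniformly for $1\le r\le\log N$.

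For other classes a single kernel can be worth much more. By a counting argument we obtain, for every $r$, classes that are learnable with $r+1$ kernels and $4r$ mistakes, although deterministic algorithms with $r$ kernels make a number of mistakes exponential in the length of an instance.

The earlier lower bounds that we know concern either a fixed representation or a restricted way of changing it. Warmuth and Vishwanathan [16] extended the bound of [11] to an arbitrary fixed kernel for the square loss. Kamath, Montasser and Srebro [10] treated the classification of a single literal under an arbitrary fixed embedding, by counting sign patterns in the manner of Ben-David, Eiron and Simon [4]. This is essentially our case $r=k=1$, and Lemma 2 below is a form of their argument. Another line of work covers nonlinear learners that are rotation invariant [8,13,17]. Separations between fixed features and learned ones are also known; see Barzilai [3] for a recent one. Warmuth and Amid [15] asked how well sparse targets can be learned by rescaling the features before applying a least squares method. We know of no earlier lower bound on the number of changes of representation when the changes are unrestricted.

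Section 2 defines the model. Section 3 gives the adversary strategies, and Section 4 the matching algorithms. Section 5 treats random data. Section 6 deals with large-margin classifiers and with the exponential gap. Section 7 lists some open problems.

## 2. The prediction model and algorithms

### 2.1. The basic setting

In trial $t$ the learner first fixes a hypothesis. It then receives an instance $\boldsymbol x_t$, predicts $\hat y_t\in\{0,1\}$ with its hypothesis, and receives the outcome $y_t\in\{0,1\}$. We write $\sigma_t=y_t-\hat y_t$, so a *mistake* is a trial with $\sigma_t\ne0$. The outcomes must agree with some *target* in a known class. A *mistake bound* must hold on all such trial sequences.

Except in Section 6, the instances lie in $\{0,1\}^N$ and the targets are the monotone disjunctions of at most $k$ variables. The variables in the target are called *relevant*. Except in Section 5, the algorithms are deterministic. We write $\log$ for the base 2 logarithm.

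### 2.2. Additive algorithms with several kernels

A *feature map* $\phi$ sends instances to a real inner product space of any dimension. Its *kernel* is $K(\boldsymbol x,\boldsymbol x')=\phi(\boldsymbol x)\cdot\phi(\boldsymbol x')$.

**Definition 1.** An algorithm is *additive with $r$ kernels* if it operates in at most $r$ phases, as follows. The first phase begins before the first trial, and after any outcome the algorithm may begin a new phase. When a phase begins, it chooses a feature map $\phi$ and a start vector $\boldsymbol w^\circ$. In each trial $t$ of the phase it chooses a threshold $\theta_t$ and a weight vector

$$\boldsymbol w_t=\boldsymbol w^\circ+\sum_j\alpha_{t,j}\,\phi(\boldsymbol x_j), \tag{2}$$

where $j$ ranges over the earlier trials of the phase. It predicts 1 if and only if $\boldsymbol w_t\cdot\phi(\boldsymbol x_t)\ge\theta_t$. All choices may depend arbitrarily on the earlier trials. If $j$ is allowed to range over all earlier trials, we say that the algorithm uses *replay*.

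The lower bounds use only one consequence of this definition. The function $\boldsymbol x\mapsto\boldsymbol w_t\cdot\phi(\boldsymbol x)-\theta_t$ lies in the linear span of

$$1,\qquad \boldsymbol w^\circ\cdot\phi(\cdot),\qquad K(\boldsymbol x_j,\cdot)\ \text{ for the trials $j$ in (2)}.$$

We call this span the *available space*. Its dimension exceeds the number of those trials by at most two. We say that a real function $h$ *predicts* 1 on $\boldsymbol x$ if $h(\boldsymbol x)\ge0$, and 0 otherwise.

### 2.3. The Perceptron algorithm

Our algorithms run the Perceptron algorithm within each phase. Its update is $\boldsymbol w_{t+1}=\boldsymbol w_t+\eta\sigma_t\phi(\boldsymbol x_t)$ for a learning rate $\eta>0$. Suppose that the start vector and the threshold are zero, that $\eta=1$, and that $\|\phi(\boldsymbol x)\|^2\le Z$ for all $\boldsymbol x$. Every mistake has $\sigma_t\boldsymbol w_t\cdot\phi(\boldsymbol x_t)\le0$, so after $m$ mistakes

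$$\|\boldsymbol w\|^2\le mZ. \tag{3}$$

This is one half of the classical convergence proof.

## 3. Lower bounds for additive algorithms with several kernels

The adversary has two aims. It must force mistakes, and it must reveal little about the target while doing so, because anything it reveals can be built into the next kernel. The Hadamard construction of [11] does not serve here, since the kernel is arbitrary. We use instead the following fact about spaces of small dimension.

**Lemma 2.** *Let $H$ be a linear space of real functions of dimension at most $D$, where $D\ge1$, and let $A\ge40D$. Let $\boldsymbol x$ be a random instance, jointly distributed with independent uniform bits $\xi_1,\dots,\xi_A$. For any $h_1,\dots,h_A\in H$, the probability that the prediction of $h_g$ on $\boldsymbol x$ differs from $\xi_g$, averaged over $g$, exceeds $1/4$.*

**Proof.** Write $h_g(\boldsymbol x)=\boldsymbol v_g\cdot\psi(\boldsymbol x)$ with $\boldsymbol v_g,\psi(\boldsymbol x)\in\mathbb R^D$. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$. By Sauer's lemma [14], the vector of the $A$ predictions therefore takes at most $(\mathrm eA/D)^D$ values.

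Suppose the average error probability is at most $1/4$. By subadditivity and concavity of entropy, the vector of errors has entropy at most $A$ times the binary entropy of $1/4$, which is less than $0.812A$. The predictions and the errors together determine the bits $\xi_g$. Hence $A\le D\log(\mathrm eA/D)+0.812A$, which is false when $A/D\ge40$. $\square$

To apply the lemma, the adversary privately simulates many copies of the algorithm, each with a different set of candidates for a relevant variable. The copies see different outcomes. However, all their instances come from one short list, so all their hypotheses lie in one small space.

**Definition 3.** A *game* is a copy of the algorithm, together with the trials it has seen and a nonempty set of variables called its *block*. For a positive integer $\mu$, a *$\mu$-family* consists of $1280\mu$ games such that

(i) their blocks are disjoint;

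(ii) their current phases use the same feature map;

(iii) their available spaces lie in a common space of dimension at most $8\mu$.

An instance presented in a game will always be constant on the block of that game, and this constant will be the outcome.

**Lemma 4.** *For any $\mu$-family there is a list of at most $8\mu$ instances, each constant on every block and zero outside the blocks, with the following property. Each game can be given at most $\mu$ instances from the list so that every trial is a mistake and one of the following holds.*

(a) *In some game the algorithm begins a new phase.*

(b) *No new phase begins, and at least half of the games receive exactly $\mu$ instances.*

**Proof.** Let $A=1280\mu$. Call a game *open* if it has so far received fewer than $\mu$ instances from the list. We extend the list as long as no new phase has begun and more than $A/2$ games are open.

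Suppose the list has at most $8\mu$ instances. Add the functions $K(\boldsymbol x,\cdot)$ for these instances to the common space. The resulting space has dimension at most $16\mu$ and contains the current hypothesis of every game. There are more than $640\mu=40\cdot16\mu$ open games.

Form a random instance by giving the block of each open game an independent uniform bit, and all other variables the value 0. By Lemma 2, some such instance is predicted wrongly in more than a quarter of the open games. Append it to the list and present it in exactly those games.

Each instance on the list produces more than $A/8$ mistakes, and the games can make at most $A\mu$ in total. The list therefore never grows beyond $8\mu$ instances. When the construction stops, (a) or (b) holds. $\square$

The simplest way to use Lemma 4 is as follows. The adversary holds a *pool* $P$ of candidate variables. Suppose that $|P|\ge L=1280\mu$ and that the available space has dimension at most $8\mu$. The adversary makes $L$ copies of the algorithm and gives them disjoint blocks in $P$ of size $\lfloor|P|/L\rfloor$. It applies the lemma and selects a game in which a new phase has begun, or failing that, one with $\mu$ mistakes. It presents the trials of that game to the real algorithm, and the block of that game becomes the pool. We call this a *round with parameter $\mu$*.

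The adversary may use up to $k$ disjoint pools one after another. The instances of a round are zero outside its pool and equal the outcome on what remains of the pool. Hence all trials agree with any disjunction that takes one variable from the remainder of each pool.

**Theorem 5.** *If an additive algorithm with $r$ kernels has mistake bound $M$, then, even if it uses replay,*

$$1280(M+1)>\lfloor N/k\rfloor^{1/\lceil r/k\rceil}.$$

**Proof.** Suppose not, and let $\ell=\lceil r/k\rceil$ and $\mu=M+1$. Then each of $k$ disjoint pools of size $\lfloor N/k\rfloor$ is large enough for $\ell$ rounds with parameter $\mu$. All trials are mistakes, so there are at most $M$ of them, and the available space always has dimension at most $M+2\le8\mu$. No round can produce $M+1$ mistakes, so every round ends with a new phase. This gives $k\ell+1>r$ phases. $\square$

In this proof each phase gains about $\log M$ bits. Without replay, the adversary can hold a phase to about $\log(M/r)$ bits on average. It starts each phase with a round suited to the average length of a phase, and doubles the parameter while the phase continues.

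**Theorem 6.** *Let $N\ge4k$ and $r\le M\le N/20480$. If an additive algorithm with $r$ kernels and without replay has mistake bound $M$, then*

$$k\log(N/k)\le12\,r\log(5120M/r).$$

**Proof.** Let $a=\lceil M/r\rceil\le2M/r$ and $n=\lfloor N/(2k)\rfloor$. Number the rounds of each phase $j=0,1,\dots$, and give round $j$ the parameter $\mu=2^ja$. Before this round the phase has had $(2^j-1)a$ trials, so the available space has dimension at most $8\mu$.

If there is no pool yet, or the pool has fewer than $L=1280\mu$ variables, the adversary opens a new pool of $\max(n,L)$ unused variables. It stops when it would have to open pool number $k+1$.

Consider the moment at which a round is about to start, and count that round among the rounds so far. Let $j_p$ be the number of the last round of phase $p$. The algorithm has made at least $a\sum_p(2^{j_p}-1)$ mistakes, and this is at most $M\le ar$. There are at most $r$ phases, so $\sum_p2^{j_p}\le2r$. Consequently there are at most $2r$ rounds, and their values of $L$ satisfy

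$$\sum L\le2560a\sum_p2^{j_p}\le5120ar\le N/2. \tag{4}$$

The first $k$ pools thus need at most $kn+N/2\le N$ variables, so they can always be opened. Since the number of rounds is bounded, the adversary eventually stops, having given up $k$ pools.

Let $S=5120ar$. If there are $u\le2r$ rounds, then (4) and the concavity of the logarithm give $\sum\log L\le u\log(S/u)$. The last expression increases with $u$ for $u\le S/\mathrm e$. Hence

$$\sum\log L\le2r\log(2560a). \tag{5}$$

Now consider a pool that was given up. Let $\Pi$ be the product of the values of $L$ over its rounds, and let $L'$ belong to the round for which it was too small. Then $\lfloor n/\Pi\rfloor<L'$, so $n<\Pi L'$. Multiply these inequalities over the $k$ pools. Each round occurs at most twice, so (5) gives

$$k\log n\le4r\log(2560a)\le4r\log(5120M/r).$$

Finally, $N\ge4k$ implies $\log n\ge\frac13\log(N/k)$. $\square$

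For a single literal we can avoid losing a constant factor in the exponent. The adversary postpones its choice of a game until the phase ends. Doubling the parameter then shrinks the blocks only by a constant factor.

**Theorem 7.** *Let $k=1$ and $1\le r\le\log N$. If an additive algorithm with $r$ kernels and without replay has mistake bound $M$, then $M>rN^{1/r}/10240$.*

**Proof.** The targets have VC dimension at least $\lfloor\log N\rfloor$, so $M\ge r$. Let $a=\lceil M/r\rceil\le2M/r$. It suffices to derive a contradiction from $N\ge(5120a)^r$.

The pool initially contains all the variables. At the beginning of each phase, form an $a$-family from the pool, as in a round, and call this level 0. At level $j$ there is a $\mu$-family with $\mu=2^ja$, to which we apply Lemma 4.

In case (a), select a game in which a new phase has begun, and make its block the pool.

In case (b), keep $640\mu$ games that received $\mu$ instances. Replace each of them by four copies, whose blocks are disjoint quarters of its block, with sizes rounded down. This gives $1280\cdot2\mu$ games. Their available spaces lie in the old common space enlarged by the list, which has dimension at most $16\mu$. They thus form a $2\mu$-family, and this is level $j+1$.

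Whenever a level is about to be formed, let $j_p$ be the last level of phase $p$, counting the new level. The games from which it is formed agree with a literal and contain at least $a\sum_p(2^{j_p}-1)$ mistakes. Therefore $\sum_pj_p\le\sum_p(2^{j_p}-1)\le r$. The new blocks have size $\lfloor N/\Pi\rfloor$, where

$$\Pi=\prod_p1280a\cdot4^{j_p}\le(5120a)^r\le N .$$

They are nonempty, so the construction can always continue. But each step increases either the number of phases or $\sum_pj_p$, and both are at most $r$. $\square$

## 4. Matching algorithms

The algorithms in this section do not use replay. The first two alternate Perceptron steps with a rescaling of the coordinates. Such an alternation is familiar from linear programming [5,6], and refreshing a metric only occasionally is familiar from linear bandits [1]. Here the purpose is to extract $\Omega(\log m)$ bits from a phase of $m$ mistakes.

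The first algorithm has an integer parameter $s\ge3$. Put $m=s^6$ and $\eta=s^{-4}$. The algorithm keeps scale factors $d_i\ge0$, initially $k/N$, and we write $d(S)=\sum_{i\in S}d_i$.

In each phase it runs the Perceptron algorithm with features $\sqrt{d_i}\,x_i$, start weights $\sqrt{d_i}$, learning rate $\eta$ and threshold 1. Thus, if $\boldsymbol z=\sum_t\sigma_t\boldsymbol x_t$ is summed over the phase so far, it predicts 1 when

$$\sum_id_i(1+\eta z_i)x_i\ge1. \tag{6}$$

Let $E$ be the set of variables that had value 1 in some false positive of the phase. All these variables are irrelevant. After each mistake the algorithm applies the first of the following rules whose condition holds, if any.

(i) If $d(E)>s$, set $d_i=0$ for $i\in E$ and begin a new phase.

(ii) If the phase has had $m$ mistakes, set $d_i=0$ for $i\in E$, multiply every other $d_i$ by

$$1+\frac{\ln s}{m}\Bigl(z_i+\frac\eta2z_i^2\Bigr),$$

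and begin a new phase.

**Theorem 8.** *This algorithm uses at most $r=1+16k\ln(13N/k)/\ln s$ kernels and makes at most $rs^6$ mistakes.*

**Proof.** Consider the potential

$$\Phi=\sum_{i\text{ relevant}}\ln d_i-\frac1{32}\sum_{i=1}^Nd_i .$$

With $k'\le k$ relevant variables, $\Phi$ starts at $-k'\ln(N/k)-k/32$ and never exceeds $k'(\ln32-1)$. Its total increase is therefore at most $k\ln(13N/k)$. We show that every completed phase increases it by at least $(\ln s)/16$.

Under rule (i) the increase is more than $s/32$, which suffices because $s\ge2\ln s$.

Suppose the phase ends by rule (ii), after $m_+$ false negatives and $m_-$ false positives. Throughout the phase we have $d(E)\le s$, $z_i\ge-m$ for $i\in E$, and $z_i\ge0$ for $i\notin E$. A false positive $\boldsymbol x$ has $\sum_id_ix_i\le d(E)\le s$. A false negative violates (6), so it has $\sum_id_ix_i<1+\eta ms=1+s^3$.

Let $F=\sum_id_i(z_i+\eta z_i^2/2)$. A mistake of sign $\sigma$ on $\boldsymbol x$ changes $F$ by

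$$\sigma\sum_id_i(1+\eta z_i)x_i+\frac\eta2\sum_id_ix_i\ \le\ \sigma+\frac{1+s^3}{2s^4}\ \le\ \sigma+\frac1s .$$

At the end of the phase, therefore, $F\le m_+-m_-+m/s$. Since $z+\eta z^2/2\ge-1/(2\eta)$ for all $z$, the variables in $E$ contribute at least $-m/(2s)$ to $F$. The contribution $F'$ of the other variables thus satisfies

$$0\le F'\le m_+-m_-+\frac{3m}{2s}.$$

As $s\ge3$, it follows that $m_+\ge m/4$ and $F'\le2m$. The rescaling increases $\sum_id_i$ by at most $F'(\ln s)/m\le2\ln s$, and this lowers $\Phi$ by at most $(\ln s)/16$.

For a relevant variable put $v_i=z_i/m\in[0,1]$. Every false negative has some relevant variable equal to 1, so $\sum v_i\ge m_+/m\ge1/4$. The rescaling increases $\ln d_i$ by

$$\ln\bigl(1+(v_i+s^2v_i^2/2)\ln s\bigr).$$

If $v_i\le1/\ln s$, this is at least $(v_i\ln s)/2$. Otherwise it is at least $\ln(s^2/(2\ln s))\ge\ln s\ge v_i\ln s$. The first sum in $\Phi$ hence grows by at least $(\ln s)/8$, and $\Phi$ grows by at least $(\ln s)/16$. $\square$

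The second algorithm is less economical in $k$ and $r$, but it achieves the exact exponent of Theorem 5.

**Theorem 9.** *For all $k$ and $r$ there is an additive algorithm with $r$ kernels that makes at most $r\lceil64k^2rN^{1/\lceil r/k\rceil}\rceil$ mistakes. Its feature maps only rescale the variables and a constant input.*

**Proof.** Let $\ell=\lceil r/k\rceil$, $B=N^{1/\ell}$ and $m=\lceil64k^2rB\rceil$. Add a constant input $x_0=1$, and start with $d_0=N$ and $d_i=1$ for $i\ge1$.

In each phase, run the Perceptron algorithm on the features $\sqrt{d_i}\,x_i$, with start vector and threshold zero. After $m$ mistakes, let $\boldsymbol z=\sum_t\sigma_t\boldsymbol x_t$ as before. *Promote* every $i\ge1$ with $z_i\ge m/(4k)$ by multiplying $d_i$ by $B$, and begin a new phase.

Suppose that $r$ phases are completed, and consider any one of them. Let $Z=\sum_{i\ge0}d_i$ during the phase. By (3) we have $\sum_id_iz_i^2\le mZ$. After their promotion, the promoted variables therefore have total scale at most $16k^2BZ/m\le Z/(4r)$. Thus $Z$ stays below $2N\mathrm e^{1/4}<3N$, and a variable that has just been promoted has $d_i<N=B^\ell$. So no variable is promoted more than $\ell-1$ times.

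Each mistake increases $\sum_{i\text{ relevant}}z_i-z_0/2$ by at least $1/2$. Also $Nz_0^2\le3mN$, so $|z_0|\le m/2$ at the end of the phase. Hence $\sum_{i\text{ relevant}}z_i\ge m/4$, and some relevant variable is promoted.

This gives $r\le k(\ell-1)$, contrary to the definition of $\ell$. Fewer than $r$ phases are therefore completed. $\square$

The third algorithm applies to any finite class. It is efficient when the class is small, as it is for $k=1$.

**Proposition 10.** *Every finite class $\mathcal C$ can be learned by an additive algorithm with $r$ kernels and at most $r\lceil|\mathcal C|^{1/r}\rceil$ mistakes.*

**Proof.** At the beginning of a phase, let $V$ be the set of targets that agree with all trials so far. Run the Perceptron algorithm on the features $(2c(\boldsymbol x)-1)_{c\in V}$, with start vector and threshold zero. After $m$ mistakes, every $c\in V$ that still agrees with the trials has weight $m$. By (3), there are at most $|V|/m$ such targets.

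End each of the first $r-1$ phases after $m=\lceil|\mathcal C|^{1/r}\rceil$ mistakes. The last phase then has $|V|\le m$. Since the true target always survives, that phase has at most $m$ mistakes. $\square$

We can now state the trade-off.

**Theorem 11.** *Consider deterministic additive algorithms without replay for monotone disjunctions of at most $k$ out of $N$ variables.*

(i) *There is an absolute constant $C$ such that the following holds. If $N\ge4k$, $b=k\log(N/k)$ and $Cb\le M\le N/C$, then the least number of kernels that allows mistake bound $M$ is $\Theta(b/\log(M/b))$, with absolute constants.*

(ii) *For fixed $k$ and $r$, the optimal mistake bound with $r$ kernels is $\Theta(N^{1/\lceil r/k\rceil})$. The same holds with replay.*

(iii) *For $k=1$ and $1\le r\le\log N$, the optimal mistake bound with $r$ kernels is $\Theta(rN^{1/r})$, with absolute constants.*

**Proof.** For (i), let $\lambda=M/b\ge C$, and suppose that $r$ kernels suffice. If $r>M$, then $r>b$ and the lower bound holds. Otherwise Theorem 6 shows that $\rho=b/r$ satisfies $\rho\le12\log(5120\lambda\rho)$. This gives $\rho=O(\log\lambda)$, as required.

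For the upper bound, apply Theorem 8 with $s=\lfloor\lambda^{1/12}\rfloor$. Since $\log\lambda\le\log(N/k)\le b$, the algorithm uses $O(b/\log\lambda)$ kernels. It makes $O(b\sqrt\lambda)$ mistakes, which is at most $M$ when $C$ is large enough.

Part (ii) follows from Theorems 5 and 9. Part (iii) follows from Theorem 7 and Proposition 10. $\square$

## 5. Random data

The adversary of Section 3 simulates the algorithm and knows its kernels. For fixed $k$ and $r$ this knowledge is unnecessary. The lower bound also holds against random kernels, and on examples drawn independently from one distribution. The distribution makes instances that carry finer information about the target increasingly rare.

**Theorem 12.** *Fix $k$ and $r$, and let $N$ be sufficiently large. Consider any randomized additive algorithm with $r$ kernels, possibly with replay. There are a target and a distribution on the instances such that, in $N^{3k}$ trials with independent instances, the algorithm makes $\Omega(N^{1/\lceil r/k\rceil})$ mistakes with probability at least $1/2$.*

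**Proof.** Let $\ell=\lceil r/k\rceil$, $L=\lfloor\lfloor N/k\rfloor^{1/\ell}\rfloor$ and $T=\lfloor L/(500r^2)\rfloor$. We choose the target and the distribution at random. By averaging, it suffices to bound the overall probability.

We build $r$ *levels* from at most $k$ disjoint pools of $L^\ell$ variables each. A pool serves for $\ell$ consecutive levels, except that the last may serve for fewer. At each level, split the current pool into $L$ equal blocks. Draw a list of $T$ independent instances, each with independent uniform bits on the blocks and zeros elsewhere. Independently, choose one block uniformly as the remainder of the pool.

The target contains one variable from the final remainder of each pool used. The outcome of an instance is thus its bit on the chosen block of its level. The distribution picks level $i$ with probability proportional to $T^{-3i}$, and then a uniform position in the list of that level.

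A trial of level at least $i$ has level greater than $i$ with probability at most $T^{-3}$. With probability $1-o(1)$, therefore, the following holds for every $i$: the first $T^2$ trials of level at least $i$ all have level $i$, cover all $T$ positions, and occur within the first $T^{3r}\le N^{3k}$ trials. Fix such a sequence of levels and positions, and fix the random bits of the algorithm.

Call a trial *new* if its position in its list has not occurred before. The new trials of level $i$ all precede those of level $i+1$. There are $r$ levels and at most $r-1$ changes of phase, so for some level all the new trials lie in one phase.

Fix a level, and condition on the lists and chosen blocks of the lower levels. This determines the feature map $\phi$ and start vector $\boldsymbol w^\circ$ in use at its first new trial. Let $H_t$ be spanned by $1$, by $\boldsymbol w^\circ\cdot\phi(\cdot)$, and by the functions $K(\boldsymbol x,\cdot)$ for the instances of the lower levels and the first $t-1$ new instances of this level. If the phase has not changed, $H_t$ contains the hypothesis of the $t$th new trial.

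Call a block *easy at $t$* if some function in $H_t$ predicts its bit on a fresh instance of this level with error probability at most $1/4$. The spaces $H_t$ increase with $t$, and $H_T$ has dimension at most $2rT$. By Lemma 2, fewer than $80rT$ blocks are ever easy. The chosen block is independent of $H_T$, so the probability that it is ever easy is at most $80rT/L\le1/(6r)$.

Let $I_t=1$ if, at the $t$th new trial of the level, the phase has changed, or the chosen block is easy, or the algorithm makes a mistake. Otherwise let $I_t=0$. Given the chosen block and the earlier trials, the $t$th new instance is fresh, so $I_t=1$ with conditional probability at least $1/4$. By the Hoeffding–Azuma inequality, $\sum_tI_t\ge T/8$ except with probability $\mathrm e^{-T/32}$.

A union bound over the levels shows that, with probability $5/6-o(1)$, no chosen block is ever easy and every level has $\sum_tI_t\ge T/8$. The level whose new trials lie in one phase then has at least $T/8$ mistakes. $\square$

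## 6. Other concept classes

For disjunctions, an algorithm with Winnow's mistake bound needs about as many kernels as it makes mistakes. For general large-margin classifiers it needs considerably fewer. Let the instances lie in $[-1,1]^N$. We say that a trial sequence has *margin* $\gamma$ if some probability vector $\boldsymbol u$ satisfies $(2y_t-1)\boldsymbol u\cdot\boldsymbol x_t\ge\gamma$ for all $t$. The standard mistake bound for multiplicative updates is then $O(\gamma^{-2}\log N)$.

**Theorem 13.** *Let $0<\gamma\le1/3$. Sequences with margin $\gamma$ can be learned with $1+2\gamma^{-1}\ln N$ kernels and $\lceil2/\gamma\rceil(1+2\gamma^{-1}\ln N)$ mistakes. Conversely, if $N\ge\gamma^{-3}$ is sufficiently large, a deterministic additive algorithm without replay that makes $O(\gamma^{-2}\log N)$ mistakes needs $\Omega\bigl(\log N/(\gamma\log(1/\gamma))\bigr)$ kernels.*

**Proof.** Let $m=\lceil2/\gamma\rceil$, and keep a probability vector $\boldsymbol p$, initially uniform. With $\boldsymbol z=\sum_t\sigma_t\boldsymbol x_t$ summed over the current phase, predict 1 when $\sum_ip_i(1+2z_i/m)x_i\ge0$. This is additive for the features $\sqrt{p_i}\,x_i$. After $m$ mistakes, replace $p_i$ by $p_i\mathrm e^{z_i/m}$, normalize, and begin a new phase.

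Each mistake increases $F=\sum_ip_i(z_i/m+z_i^2/m^2)$ by at most $1/m^2$, so $F\le\gamma/2$ at the end of a phase. Since $\mathrm e^v\le1+v+v^2$ for $|v|\le1$, the normalizing factor is at most $1+F$. As $\boldsymbol u\cdot\boldsymbol z\ge\gamma m$, each completed phase increases $\sum_iu_i\ln p_i$ by at least $\gamma/2$. This quantity starts at $-\ln N$ and is never positive, which proves the upper bounds.

For the converse, append the constant $-1$ to instances with $N-1$ Boolean variables. A disjunction of at most $k$ variables then has margin $1/(2k+1)$. Take $k=\lfloor(1/\gamma-1)/2\rfloor$ and apply Theorem 11(i), where now $b=\Theta(\gamma^{-1}\log N)$ and $M/b=O(1/\gamma)$. $\square$

We finally show that one additional kernel can make an exponential difference. The targets below are identified by four positive examples, but no kernel chosen in advance can represent them all with few instances. Taking random subsets of an algebraic incidence structure and counting sign patterns is an idea used for sign rank by Alon, Moran and Yehudayoff [2].

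We need Warren's bound [18] in the form given by Goldberg and Jerrum [9]: for $P\ge v$, any $P$ real polynomials of degree at most $\delta$ in $v$ variables have at most $(8\mathrm e\delta P/v)^v$ sign patterns in $\{-,0,+\}^P$.

**Theorem 14.** *There is a constant $c>0$ such that the following holds for every $r\ge1$ and every sufficiently large prime $q$. Some class on a domain of $rq^2$ instances can be learned by an additive algorithm with $r+1$ kernels and $4r$ mistakes, whereas every deterministic additive algorithm with $r$ kernels, even with replay, can be forced to make more than $cq/\log q$ mistakes.*

**Proof.** Let $m=\lfloor cq/\log q\rfloor$ and $U=\mathbb F_q^2$. For each of the $q^4$ polynomials $p$ of degree at most 3 over $\mathbb F_q$, we choose a set $S_p\subseteq\mathbb F_q$. Let $f_p$ be the indicator function of $\{(a,p(a)):a\in S_p\}$. We claim that the sets can be chosen with the following property.

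(∗) For any $q^2+m+2$ real functions on $U$, there is a $p$ such that no linear combination of $m+2$ of them predicts $f_p$ correctly on all of $U$.

We count the choices of the sets for which (∗) fails. There are at most $(2q^2)^{(m+2)q^4}$ ways to specify which functions are used for each $p$. The values of the functions and the coefficients of the combinations make up at most $v=(m+4)q^4\le q^5$ real variables. The values of the combinations at the points $(a,p(a))$ are $q^5$ quadratic polynomials in these variables, and their signs determine all the sets $S_p$. By Warren's bound, the number of failing choices is at most

$$(2q^2)^{(m+2)q^4}(16\mathrm eq)^{(m+4)q^4}=2^{O(mq^4\log q)}.$$

For small $c$ this is less than the total number $2^{q^5}$ of choices, which proves the claim.

The domain consists of $r$ disjoint copies of $U$. A target equals some $f_{p_i}$ on copy $i$, for each $i$.

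For the upper bound, embed the instances as orthonormal vectors, and use start vector zero and threshold $1/2$. After a false negative, add the instance to the weight vector. Four such mistakes in copy $i$ determine $p_i$. At that point begin a new phase, whose start vector is the indicator of all instances now known to be positive. There are no false positives, so this takes at most $4r$ mistakes and $r+1$ phases.

For the lower bound, suppose that an algorithm has mistake bound $m$. The adversary treats the copies in order and presents only instances on which the hypothesis is wrong, so there are at most $m$ trials.

On reaching copy $i$, it considers the functions $1$ and $\boldsymbol w^\circ\cdot\phi(\cdot)$ of the current phase, together with $K(\boldsymbol x,\cdot)$ for all earlier instances and all instances in copy $i$. It restricts these functions to copy $i$ and chooses $p_i$ by (∗). While the phase lasts, the hypothesis is a combination of at most $m+2$ of them, so the adversary can present another mistake in copy $i$. The algorithm must therefore begin a new phase in each copy, which takes $r+1$ phases. $\square$

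An instance in Theorem 14 can be written with $\lceil\log(rq^2)\rceil$ bits. For fixed $r$ the lower bound is thus exponential in the instance length.

## 7. Discussion and open problems

The linear lower bound for additive algorithms and the logarithmic upper bound for Winnow are the two ends of one trade-off, in which the resource is the number of times the learner revises its kernel. For disjunctions, arbitrary feature maps do not improve the order of this trade-off over rescaling the variables.

The results concern the total number of mistakes. If only the accuracy of a final hypothesis on random examples matters, two kernels always suffice: the learner collects a sample and then restarts from a consistent classifier. Theorem 12 shows that this shortcut is not available when every prediction counts.

Formula (1) is proved for deterministic algorithms without replay. With replay, Theorem 5 still shows that about $k\log(N/k)/\log M$ kernels are needed when $M$ is well below $N/k$. We do not know whether replay can really change the denominator from $\log(M/b)$ to $\log M$. Nor do we know whether (1) holds for randomized algorithms when $k$ and $r$ grow with $N$.

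The classes of Theorem 14 come from a counting argument, and explicit ones would be of interest. Theorem 13 leaves a gap of a factor $\log(1/\gamma)$.

Finally, our model counts a small change of the kernel in the same way as a large one. It therefore does not constrain a network whose features move a little in every trial, such as the networks that imitate Winnow by gradient descent [7]. It would be valuable to have a version of (1) that measures how far the kernel moves rather than how often.
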